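# Critical temperature of a spin system with arbitrary ferromagnetic connection matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the critical temperature of an Ising ferromagnet from both sides by the variances of the massless Gaussian field with the same connection matrix. The matrix is nonnegative, and its normalized form must have a bounded Green function and an invariant vector bounded above and away from zero. No lattice structure, symmetry or reflection positivity is assumed. The error is explicit. It is of smaller order than the correction to mean field theory when the associated random walk rarely returns and its late returns are negligible. For vertex-transitive graphs of large degree this determines the first correction to the critical temperature, including the contribution of loops of all lengths.

## 1. Introduction

Consider spins $s_i=\pm1$ on a countable set $V$, with energy $-\frac12\sum J_{ij}s_is_j$ at inverse temperature $\beta$. The matrix $\mathbf J$ is symmetric and nonnegative, with zero diagonal and finite row sums. Let $m_i$ be the magnetization in the infinite-volume limit with plus boundary conditions, and let $\beta_c$ be the infimum of those $\beta$ for which some $m_i$ is positive.

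Kryzhanovsky and Litinskii [1] proposed a Gaussian approximation for systems with an arbitrary connection matrix. When every row has $q$ nonzero elements equal to $J$, it predicts
$$\beta_cJ\approx\tfrac12\left(1-\sqrt{1-4/q}\right)=q^{-1}+q^{-2}+O(q^{-3}).\tag{1}$$
We show which Gaussian quantity actually determines $\beta_c$, and with what accuracy.

Write
$$J_{ij}=\sqrt{D_iD_j}\,P_{ij},\qquad \mathbf{Pw}=\mathbf w,\qquad 1\le w_i\le\kappa,\tag{2}$$
where $D_i>0$. Any representation of this form may be used. If the row sums of $\mathbf J$ are equal, we take $D_i$ to be the row sum and $w_i=\kappa=1$; then $\mathbf P$ is the transition matrix of a random walk. Put
$$p_n(i,j)=(\mathbf P^n)_{ij},\qquad \mathbf G=\sum_{n\ge0}\mathbf P^n,\qquad R_i=G_{ii}/D_i .$$
Thus $R_i$ is the variance at site $i$ of the Gaussian field with covariance $(\mathbf D-\mathbf J)^{-1}$. Let $\varepsilon>0$ be any number such that $G_{ij}-\delta_{ij}\le\varepsilon$ for all $i,j$, and set
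$$\eta=\varepsilon^2+\Big(\varepsilon\,\sup_i\sum_{n\ge1}\min(1,n\varepsilon)^2\,p_n(i,i)\Big)^{1/2}.\tag{3}$$

**Theorem.** *Assume (2) and $\varepsilon<\infty$. There is a constant $C$, depending only on $\kappa$, such that*
$$(1-C\eta)\inf_iR_i\;\le\;\beta_c\;\le\;(1+C\eta)\sup_iR_i.\tag{4}$$
*For $\beta$ above the upper bound, $\inf_im_i>0$.*

For a vertex-transitive matrix with $\varepsilon\le1$ this reads
$$\beta_c\sum_jJ_{ij}=G_{ii}+O(\eta),\tag{5}$$
with an absolute constant. Mean field theory puts $1$ on the right. For an unweighted graph the correction $G_{ii}-1$ is comparable to $\varepsilon$. We have $\eta=o(\varepsilon)$ as $\varepsilon\to0$ provided that, for each $c>0$, the returns after time $c/\varepsilon$ contribute $o(\varepsilon)$ to $G_{ii}$.

The Gaussian value in (5) goes back to the nonrigorous high-density expansion [2]. For reflection positive lattices it is an upper bound on $\beta_c$ [3], and self-avoiding walks give a lower bound [4]. For Kac potentials, convergence to the mean field value was proved in [5, 6]. For spread-out models of range $r$ in dimension $d>4$, the correction is known to be $O(r^{-d})$; see [7]. Its leading term was found in [8] for spread-out self-avoiding walk and percolation above their upper critical dimensions. On general graphs, percolation methods prove order at low temperature [9, 10], but not with sharp constants.

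Section 2 derives a substitute for the infrared bound. In section 3 we adjust the lengths of the spins so that the magnetization has a prescribed profile, and then apply the substitute to the long walks only. This gives the upper bound in (4). Section 4 proves the lower bound. Section 5 treats regular graphs, Kac models, periodic matrices and finite matrices. We use the Griffiths, FKG and GHS inequalities [11, 12].

## 2. The Main Inequality

In this section $\Lambda$ is finite and the weight of a configuration is $\exp\sum_{\{i,j\}}K_{ij}s_is_j$. Here $K_{ij}\ge0$ and $i,j\in\Lambda\cup\{0\}$. The extra spin is frozen, $s_0=1$, so $K_{i0}$ is an external field. Releasing $s_0$ does not change the averages of even functions. We write $m_i=\langle s_i\rangle$.

**Lemma 1.** *Suppose that all $m_i>0$. Let $\vartheta_{ij}=-\vartheta_{ji}$ vanish whenever $K_{ij}=0$, and let $\operatorname{div}_i\vartheta=\sum_j\vartheta_{ij}$. Then*
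$$\operatorname{Var}\sum_{i\in\Lambda}\frac{s_i}{m_i}\operatorname{div}_i\vartheta\;\le\sum_{\{i,j\}:K_{ij}>0}\frac{\vartheta_{ij}^2}{K_{ij}m_im_j}\cdot\frac{\langle s_is_j\rangle}{m_im_j}.\tag{6}$$

The proof starts from two known facts. Two Ising replicas form a four-state clock model [13], and twisting the bonds of a rotator model lowers its partition function; compare [14, 15].

*Proof.* Release $s_0$ and take two replicas $\mathbf s,\mathbf s'$. For an antisymmetric array $\theta$ let
$$Z(\theta)=\sum_{\mathbf s,\mathbf s'}\exp\sum_{\{i,j\}}K_{ij}\big[(s_is_j+s_i's_j')\cos\theta_{ij}+(s_is_j'-s_i's_j)\sin\theta_{ij}\big].$$
Write $s_j+\mathrm is_j'=(1+\mathrm i)\zeta_j$, so that $\zeta_j$ runs over the fourth roots of unity. The exponent becomes $\sum_{i,j}K_{ij}e^{-\mathrm i\theta_{ij}}\bar\zeta_i\zeta_j$, summed over ordered pairs. Expand the exponential. Every sum $\sum_\zeta\zeta^a\bar\zeta^b$ equals $0$ or $4$, so $Z(\theta)$ has nonnegative Fourier coefficients. Hence $Z(\theta)\le Z(0)$.

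Let $S_{ij}=\langle s_is_j\rangle$ and $B_{ij}=K_{ij}\theta_{ij}$. The second derivative of $Z(x\theta)$ at $x=0$ is nonpositive, which gives
$$\operatorname{tr}(\mathbf{SBSB}^{\mathsf T})=\Big\langle\Big(\sum_{i,j}B_{ij}s_is_j'\Big)^2\Big\rangle\le2\sum_{\{i,j\}}K_{ij}\theta_{ij}^2S_{ij}.$$
Now $\mathbf S=\mathbf{mm}^{\mathsf T}+\boldsymbol\Sigma$, where $\boldsymbol\Sigma$ is the covariance matrix with $s_0$ frozen. Since $\mathbf B$ is antisymmetric, the left side equals
$$2(\mathbf{Bm})^{\mathsf T}\boldsymbol\Sigma\,\mathbf{Bm}+\operatorname{tr}(\boldsymbol\Sigma\mathbf B\boldsymbol\Sigma\mathbf B^{\mathsf T}).$$
The last trace is nonnegative. Drop it and choose $\theta_{ij}=\vartheta_{ij}/(K_{ij}m_im_j)$. Then $(\mathbf{Bm})_i=\operatorname{div}_i\vartheta/m_i$, and (6) follows. ∎

We also need three consequences of the classical inequalities. The last is a form of Fisher's bound [4].

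**Lemma 2.** *Let $i\in\Lambda$ and $Y_i=\sum_{j\in\Lambda\cup\{0\}}K_{ij}s_j$. Then, for $j\ne i$,*
$$\operatorname{Cov}(s_i,s_j)\le\operatorname{Cov}(Y_i,s_j),\tag{7}$$
$$(1-m_i^2)\langle Y_i\rangle\le m_i\big(1+\operatorname{Cov}(s_i,Y_i)\big),\tag{8}$$
$$\langle s_is_j\rangle\le\sum_{\omega}\prod_nK_{\omega_n\omega_{n+1}},\tag{9}$$
*where $\omega$ runs over self-avoiding walks from $i$ to $j$.*

*Proof.* On the left of (7) we may replace $s_i$ by $\tanh Y_i$. The function $Y_i-\tanh Y_i$ is increasing in the spins, so (7) follows from the FKG inequality.

Next, release $s_0$ and freeze $s_i=1$. The couplings $K_{ik}$ become fields. Multiply them by $x\ge0$, and let $y(x)$ be the resulting mean of $s_j$. Then $y(0)=0$ and $y(1)=\langle s_is_j\rangle$. By the GHS inequality $y$ is concave, so
$$y'(1)\le y(1)\le y'(0).$$
For $j=0$ the first inequality reads $\langle Y_i\rangle-m_i\langle s_iY_i\rangle\le m_i$, which is (8). In the second, $y'(0)=\sum_kK_{ik}\langle s_ks_j\rangle'$, where the prime refers to the system with site $i$ deleted. Iteration gives (9). ∎

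## 3. The Ordered Phase

Put $a_i=\beta D_i$. Our system consists of spins of length $\sqrt{a_i}$ coupled by the matrix $\mathbf P$. In this section and the next, $V$ may be finite, and the propositions require only $\mathbf{Pw}\le\mathbf w$.

**Proposition 1.** *There is $C_1=C_1(\kappa)$ with the following property. If $a_i\ge G_{ii}+C_1\eta$ for all $i$, then there are positive numbers $\mu,b,\ell_i$ with*
$$\mu\kappa<\ell_i\le\min(\sqrt{a_i},\sqrt b)$$
*such that, for every finite $\Lambda\subset V$, the system in $\Lambda$ with couplings $\beta J_{ij}$ and fields*
$$\mu\ell_ik_i,\qquad k_i=w_i-\sum_{j\in\Lambda}P_{ij}w_j,$$
*satisfies $\langle s_i\rangle\ge\mu/\sqrt b$ at every site. If $\varepsilon\le(8e^4\kappa^2)^{-1}$, then $b\le2$.*

*Proof.* The numbers $\mu,b,\ell_i$ are chosen in steps 3 and 4. Let $\mathbf Q$ be the restriction of $\mathbf P$ to $\Lambda$, and let $\mathbf G_\Lambda=\sum_{n\ge0}\mathbf Q^n$. Note that $(\mathbf Q^n)_{ij}\le p_n(i,j)$.

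*Step 1. A system with prescribed magnetization.* Consider spins $\varphi_i=r_is_i$ with weight
$$\exp\Big(\tfrac12\sum_{i,j}Q_{ij}\varphi_i\varphi_j+\sum_i(\mu k_i+h_i)\varphi_i\Big).$$
Parametrize the lengths and the additional fields by $x_i\ge0$:
$$r_i=\ell_i\min(x_i,1),\qquad h_i=\max(x_i-1,0).$$
The function $\langle\varphi_i\rangle-\mu w_i$ is continuous in $\mathbf x$ and is negative when $x_i=0$. For $x_i\ge1$, the Griffiths inequality gives $\langle\varphi_i\rangle\ge\ell_i\tanh(\ell_ih_i)$. So the function is positive for large $x_i$, whatever the other coordinates are. By the Poincaré–Miranda theorem we can choose $\mathbf x$ such that
$$\langle\varphi_i\rangle=\mu w_i\qquad\text{for all }i\in\Lambda.\tag{10}$$

Suppose all $h_i$ vanish. Then the couplings and fields of this system are at most those in the proposition, and the Griffiths inequality gives the desired bound $\langle s_i\rangle\ge\mu w_i/r_i\ge\mu/\sqrt b$.

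It remains to exclude a site $o$ with $h_o>0$. At such a site $r_o=\ell_o$.

*Step 2. Comparison with the Green function.* Let $\Gamma_{ij}=\operatorname{Cov}(\varphi_i,\varphi_j)\ge0$. Let $\gamma$ be the largest off-diagonal element of $\boldsymbol\Gamma$, or zero if there is none. We claim that, as quadratic forms,
$$\boldsymbol\Gamma\preceq L\,\mathbf G_\Lambda,\qquad L=\min\big(1+\gamma/\mu^2,\;b/\mu^2\big).\tag{11}$$

Given $\mathbf f$, put $\mathbf F=\mathbf G_\Lambda\mathbf f$ and
$$\vartheta_{ij}=Q_{ij}(F_iw_j-F_jw_i),\qquad\vartheta_{i0}=k_iF_i.$$
Then $\operatorname{div}_i\vartheta=w_if_i$. By (10), $s_i/m_i=\varphi_i/(\mu w_i)$, so the left side of (6) is $\mu^{-2}\mathbf f^{\mathsf T}\boldsymbol\Gamma\mathbf f$. Also
$$K_{ij}m_im_j=\mu^2Q_{ij}w_iw_j,\qquad K_{i0}m_i\ge\mu^2k_iw_i,\qquad\frac{\langle s_is_j\rangle}{m_im_j}\le L\quad(i\ne j).$$
Thus the right side of (6) is at most $L\mu^{-2}$ times
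$$\sum_{\{i,j\}\subset\Lambda}Q_{ij}w_iw_j\Big(\frac{F_i}{w_i}-\frac{F_j}{w_j}\Big)^2+\sum_i\frac{k_iF_i^2}{w_i}=\sum_i\frac{F_i}{w_i}\operatorname{div}_i\vartheta=\mathbf f^{\mathsf T}\mathbf G_\Lambda\mathbf f.$$
This proves (11).

*Step 3. Large $\varepsilon$.* Set $A=e^4$ and $c_0=8\kappa^2A$. If $\varepsilon>1/c_0$, take
$$\ell_i^2=b=5\kappa^2(1+\varepsilon),\qquad\mu^2=b/(2\kappa^2).$$
Since $\eta\ge\varepsilon^2$, we have $a_i\ge b$ when $C_1\ge5\kappa^2(c_0^2+c_0)$. At the site $o$, inequality (11) gives
$$b/2\le b-\mu^2w_o^2=\Gamma_{oo}\le2\kappa^2(1+\varepsilon)<b/2,$$
a contradiction.

*Step 4. Choice of parameters for small $\varepsilon$.* Let $\varepsilon\le1/c_0$. Put
$$b=1+c_0\varepsilon,\qquad T=\lceil1/(c_0\varepsilon)\rceil,$$
so that $2Tc_0\varepsilon\le4$ and $b^{2T}\le A$. Define
$$\tau=\sup_i\sum_{n\ge2T}p_n(i,i),\qquad\xi=\sup_i\sum_{n<2T}(b^n-1)p_n(i,i),$$
$$\mu^2=2A\sqrt{\varepsilon\tau}+\varepsilon^2,\qquad t=\kappa^2\mu^2+\xi+3A\sqrt{\varepsilon\tau},\qquad\ell_i^2=G_{ii}+t.$$

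We check the required inequalities. From $\tau\le\varepsilon$ and $\xi\le A\varepsilon$ we get $\mu^2\le3A\varepsilon$ and $t\le7\kappa^2A\varepsilon$. Hence $\mu\kappa<1\le\ell_i\le\sqrt b$.

For $n\ge2T$ we have $\min(1,n\varepsilon)\ge1/c_0$, so $\sqrt{\varepsilon\tau}\le c_0\eta$. For $n<2T$ we have $n\varepsilon\le1$ and $b^n-1\le Ac_0n\varepsilon$. The Cauchy–Schwarz inequality gives
$$\sum_{n\ge1}\min(1,n\varepsilon)\,p_n(i,i)\le\eta,\tag{12}$$
so $\xi\le Ac_0\eta$. Therefore $t\le C_1\eta$ for a suitable $C_1(\kappa)$, and $\ell_i^2\le a_i$.

*Step 5. Separation of short and long walks.* By (7), $\Gamma_{ij}\le r_i^2(\mathbf Q\boldsymbol\Gamma)_{ij}$ for $i\ne j$. Also $\Gamma_{ii}\le r_i^2\le b$. Hence, element by element,
$$\boldsymbol\Gamma\le b\mathbf I+b\mathbf Q\boldsymbol\Gamma,\qquad\boldsymbol\Gamma\le b\mathbf I+b\boldsymbol\Gamma\mathbf Q.$$
Iterating the first inequality and then the second, we obtain
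$$\boldsymbol\Gamma\le\sum_{n=0}^{2T-1}b^{n+1}\mathbf Q^n+A\,\mathbf Q^T\boldsymbol\Gamma\mathbf Q^T,\qquad\mathbf Q\boldsymbol\Gamma\le\sum_{n=1}^{2T-1}b^n\mathbf Q^n+A\,\mathbf Q^T\boldsymbol\Gamma\mathbf Q^T,\tag{13}$$
where $\mathbf Q^T$ is the $T$-th power. The matrix $\mathbf Q^T\boldsymbol\Gamma\mathbf Q^T$ is positive semidefinite, so its largest element lies on the diagonal. By (11) this element is at most
$$L\max_i(\mathbf Q^T\mathbf G_\Lambda\mathbf Q^T)_{ii}\le(1+\gamma/\mu^2)\tau.$$

Since $\mu^2\ge2A\tau$, the first inequality in (13) gives $\gamma\le A\varepsilon+A\tau+\gamma/2$. Thus $\gamma\le4A\varepsilon$. The second inequality then gives
$$1+(\mathbf Q\boldsymbol\Gamma)_{oo}\le G_{oo}+\xi+A\tau+\frac{4A^2\varepsilon\tau}{\mu^2}\le G_{oo}+\xi+3A\sqrt{\varepsilon\tau}=\ell_o^2-\kappa^2\mu^2.\tag{14}$$

On the other hand, (10) gives $\langle Y_o\rangle=\ell_o(\mu w_o+h_o)$ and $m_o=\mu w_o/\ell_o$. Moreover $\operatorname{Cov}(s_o,Y_o)=(\mathbf Q\boldsymbol\Gamma)_{oo}$. So (8) becomes
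$$(\ell_o^2-\mu^2w_o^2)\Big(1+\frac{h_o}{\mu w_o}\Big)\le1+(\mathbf Q\boldsymbol\Gamma)_{oo}.$$
For $h_o>0$ this contradicts (14). ∎

*Proof of the upper bound in the Theorem.* If $\beta\ge(1+C_1\eta)\sup R_i$, then $a_i\ge G_{ii}+C_1\eta$. The plus boundary condition creates at $i\in\Lambda$ the field
$$\sqrt{a_i}\sum_{j\notin\Lambda}P_{ij}\sqrt{a_j}\ge\mu\ell_i\sum_{j\notin\Lambda}P_{ij}w_j=\mu\ell_ik_i,$$
where the equality uses $\mathbf{Pw}=\mathbf w$. By Proposition 1 and the Griffiths inequality, $m_i\ge\mu/\sqrt b$ for all $i$. ∎

## 4. The Disordered Phase

Give a walk $\omega=(\omega_0,\dots,\omega_n)$ the weight
$$W(\omega)=w_{\omega_n}\prod_{k<n}a_{\omega_k}P_{\omega_k\omega_{k+1}}.$$

**Proposition 2.** *Let $C_2=5+2e^3\kappa$. If $a_i\le G_{ii}-C_2\eta$ for all $i$, then the self-avoiding walks starting at any site $i$ have total weight at most $2w_i/\eta$.*

We use walks with finite memory [16] and the first two steps of the inclusion–exclusion underlying the lace expansion [17].

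*Proof.* If $C_2\eta\ge2\varepsilon$, then $a_i\le1-\eta$, and it suffices to sum over all walks. Otherwise $\varepsilon<1/4$. By monotonicity it is enough to treat
$$a_i=G_{ii}-z,\qquad C_2\eta\le z\le2\varepsilon.$$
In this range $1-2\varepsilon\le a_i\le1+\varepsilon$.

Let $T=\lfloor1/\varepsilon\rfloor$. Call a walk admissible if $\omega_k\ne\omega_l$ whenever $0<l-k\le T$. Let $\chi_i$ be the total weight of admissible walks from $i$, including the walk of length zero. Put $X=\sup_i\chi_i/w_i$. We first show that
$$X<\infty\quad\Longrightarrow\quad X\le2/\eta.\tag{15}$$

The quantity $a_i(\mathbf P\boldsymbol\chi)_i$ is the weight of the nontrivial walks from $i$ that are admissible after their first step is removed. The admissible ones contribute $\chi_i-w_i$. Among the others are all walks made of two parts: a simple loop at $i$ of length between $2$ and $T$, followed by an admissible walk from $i$ that avoids the other sites of the loop for $T$ steps. A loop of length $n$ is called simple if $\omega_0,\dots,\omega_{n-1}$ are distinct.

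Let $\Pi_i$ be the sum of $\prod_ka_{\omega_k}P_{\omega_k\omega_{k+1}}$ over these simple loops. Put
$$g_{ij}=(1+\varepsilon)^T\sum_{n=1}^Tp_n(i,j)\le e\varepsilon.$$
If the avoidance condition fails at a site $j$, cut both the loop and the walk at $j$. This produces three walks of length at most $T$ between $i$ and $j$, and one admissible walk from $j$. Therefore
$$a_i(\mathbf P\boldsymbol\chi)_i\ge\chi_i-w_i+\Pi_i\chi_i-\kappa X\sum_jg_{ij}^3.\tag{16}$$
By (12),
$$\sum_jg_{ij}^3\le e^3\varepsilon\sum_{n\le2T}n\,p_n(i,i)\le2e^3\eta.$$

Next we bound $\Pi_i$ from below. All nontrivial loops at $i$ have total $\mathbf P$-weight $G_{ii}-1$. There are three losses, each controlled by (12).

- Loops longer than $T$ contribute at most $\eta$.
- A nonsimple loop of length at most $T$ arises from a loop of length $n$, with $1\le n\le T$, by inserting another loop at one of $n$ places. These contribute at most $\varepsilon\sum_{n\le T}np_n(i,i)\le\eta$.
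- The product of the factors $a$ along a loop of length $n$ is at least $1-2n\varepsilon$. This loses at most $2\eta$.

Hence $G_{ii}-1-4\eta\le\Pi_i\le e\varepsilon\le1$. Since $z\ge C_2\eta$, it follows that
$$a_i+2e^3\kappa\eta\le1+\Pi_i-\eta.$$
Insert $(\mathbf P\boldsymbol\chi)_i\le Xw_i$ in (16) and divide by $w_i\ge1$:
$$\frac{\chi_i}{w_i}\le\frac{1+(a_i+2e^3\kappa\eta)X}{1+\Pi_i}\le1+\Big(1-\frac\eta2\Big)X.$$
This proves (15).

It remains to see that $X$ is finite. An admissible walk of length $n$ can be cut into $k+1$ admissible pieces, possibly empty, in $\binom{n+k}k$ ways. Thus
$$\sum_\omega\binom{|\omega|+k}kW(\omega)\le X^{k+1}w_i,$$
where the sum is over admissible walks from $i$. Multiply by $(\eta/4)^k$ and sum over $k$. If $X\le2/\eta$, this shows that $X$ stays finite when every $a_i$ is divided by $1-\eta/4$. As $a_i\ge1/2$, it stays finite when $z$ is lowered by at most $\eta/8$.

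At $z=2\varepsilon$ we have $a_i\le1-\varepsilon$, so $X$ is finite. Finitely many applications of (15) and the last observation bring us to $z=C_2\eta$. Every self-avoiding walk is admissible, and the proposition follows. ∎

*Proof of the lower bound in the Theorem.* If $0<\beta\le(1-C_2\eta)\inf R_i$, then $a_i\le G_{ii}-C_2\eta$. For a walk from $i$,
$$\prod_k\beta J_{\omega_k\omega_{k+1}}\le\sqrt{(1+\varepsilon)/a_i}\;W(\omega).$$
By (9), the magnetization at $i$ in $\Lambda$ is at most the sum of these products over self-avoiding walks that leave $\Lambda$. This is a remainder of the convergent sum in Proposition 2, so it tends to zero as $\Lambda\uparrow V$. ∎

## 5. Regular Graphs and Other Examples

Let $\mathbf J$ be $J$ times the adjacency matrix of an infinite $q$-regular graph. Then $p_2(i,i)=1/q$. For $n\ge1$, the Cauchy–Schwarz inequality bounds both $p_{2n}(i,j)$ and $p_{2n+1}(i,j)$ by $\frac12[p_{2n}(i,i)+p_{2n}(j,j)]$. Also $p_1(i,j)\le1/q$. So any $\varepsilon\ge3\sup_i(G_{ii}-1)$ may be used.

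**The accuracy of formula (1).** Suppose the graph is vertex-transitive and $\sum_nn^2p_n(i,i)\le\alpha/q$, where $\alpha\le q$. We may take $\varepsilon=\alpha/q$, and then $\eta\le2\varepsilon^2$. Equation (5) gives
$$\beta_cJ=\tfrac12\left(1-\sqrt{1-4/q}\right)+\frac1q\sum_{n\ge3}p_n(i,i)+O(\alpha^2q^{-3}).\tag{17}$$
To this accuracy, the error of (1) is exactly the contribution of closed walks of length three or more.

The hypothesis holds whenever $\|\mathbf P\|_{\ell^2}\le\rho<1$, with $\alpha$ depending only on $\rho$, because $p_n(i,i)\le\rho^{n-2}/q$. It also holds on hypercubic lattices of large dimension. There the sum in (17) is $O(q^{-2})$, which explains the agreement found in [1].

**Kac models in dimension $d\ge3$.** Join two sites of $\mathbb Z^d$ when their sup-distance is at most $r$, and let $r\to\infty$. The Fourier transform of the step distribution satisfies $|\hat P(k)|\le1-c\min(1,r^2|k|^2)$, and its mean square is $1/q$. Hence $p_n(i,i)=O(q^{-1}n^{-d/2})$ and $\varepsilon\asymp1/q$. From (3),
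$$q\beta_cJ=G_{ii}+O(\eta),\qquad\eta=\begin{cases}O(q^{-(d+2)/4}),&d=3,4,5,\\ O(q^{-2}\sqrt{\ln q}),&d=6,\\ O(q^{-2}),&d\ge7.\end{cases}$$
Dominated convergence in the Fourier integrals for $p_n$ and in the sum over $n$ gives
$$q\beta_cJ=1+\frac{c_d+o(1)}q,\qquad c_d=\sum_{n\ge2}\Big[\frac1\pi\int_{-\infty}^\infty\Big(\frac{\sin x}x\Big)^ndx\Big]^d=1+\Big(\frac34\Big)^d+\Big(\frac23\Big)^d+\cdots$$
Formula (1) would give $c_d=1$. So no function of $q$ alone describes the first correction for all graphs.

**Periodic matrices.** Let $\mathbf J$ be a connected, finite-range, translation-invariant matrix on $\mathbb Z^d\times F$, where $F$ is finite and $d\ge3$. Its row sums may differ. We show that $\mathbf D$ in (2) can be chosen so that all $R_i$ equal one number $\beta_G$. Then (4) gives
$$|\beta_c/\beta_G-1|\le C\eta,$$
with $\kappa$ and $\eta$ computed for this choice. The number $\beta_G$ is the critical point of the spherical model with one constraint for each site of the cell.

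Let $\hat{\mathbf J}(k)$ be the Bloch matrix, and let $\mathcal D$ be the closed convex set of periodic diagonal matrices with $\mathbf D\succeq\hat{\mathbf J}(0)$. For $\mathbf D\in\mathcal D$, the Perron–Frobenius theorem gives a periodic $\mathbf u>0$ with $(\mathbf D-\mathbf J)\mathbf u=\lambda\mathbf u$. Here $\lambda\ge0$, with equality exactly on the boundary of $\mathcal D$. The identity
$$\mathbf f^{\mathsf T}(\mathbf D-\mathbf J)\mathbf f=\lambda\|\mathbf f\|^2+\tfrac12\sum_{i,j}J_{ij}u_iu_j(f_i/u_i-f_j/u_j)^2$$
and connectedness give $\mathbf D-\hat{\mathbf J}(k)\succeq c|k|^2\mathbf I$, locally uniformly in $\mathbf D$. Since $d\ge3$, the strictly concave function
$$\Psi(\mathbf D)=(2\pi)^{-d}\int_{[-\pi,\pi]^d}\ln\det(\mathbf D-\hat{\mathbf J}(k))\,dk$$
and its gradient $R_i=[(\mathbf D-\mathbf J)^{-1}]_{ii}$ are continuous on $\mathcal D$.

For $\beta>0$, the function $\beta\sum_{i\in F}D_i-\Psi$ has a unique minimizer in $\mathcal D$, which depends continuously on $\beta$. An interior point is the minimizer exactly when all $R_i=\beta$. For small $\beta$ these equations have an interior solution near $\beta^{-1}\mathbf I$, by the implicit function theorem.

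For large $\beta$ they have no solution. Indeed, they imply $\beta D_i\le1+\beta\sum_jJ_{ij}$, which for $\beta\ge1$ confines $\mathbf D$ to a compact set on which the $R_i$ are bounded. Let $\beta_G$ be the first value at which the minimizer reaches the boundary. There all $R_i=\beta_G$ by continuity, and (2) holds with $\mathbf w$ proportional to $\mathbf D^{1/2}\mathbf u$.

**Finite matrices.** Let $\mathbf J$ be an $N\times N$ matrix with a transitive symmetry group and eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. For $z>\lambda_1$ put $\mathbf P=\mathbf J/z$, and suppose that $\varepsilon\le(8e^4)^{-1}$ for this matrix. Let
$$R(z)=\frac1N\sum_k\frac1{z-\lambda_k},\qquad\chi=\frac1N\Big\langle\Big(\sum_is_i\Big)^2\Big\rangle,$$
where the average is taken in zero field. Then
$$\chi\le\frac2\eta\quad\text{if }\beta\le(1-C\eta)R(z),\qquad\chi\ge\frac z{2(z-\lambda_1)}\quad\text{if }\beta\ge(1+C\eta)R(z).$$
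The first statement follows from Proposition 2 and (9). For the second, apply Proposition 1 with $\Lambda=V$. A field of size at most $\sqrt2\,\mu(1-\lambda_1/z)$ produces magnetization at least $\mu/\sqrt2$. By the GHS inequality the magnetization is at most $\chi$ times this field size. When $1-\lambda_1/z$ is of order $1/N$, the second statement is long-range order.

The lower bound in (4) cannot hold without an error term. For weakly coupled square lattices, $G_{ii}$ diverges as the coupling between layers tends to zero, while $\beta_c$ stays bounded. We have not determined whether the upper bound always holds with $\eta=0$, as it does for reflection positive lattices. Critical indices and matrices with negative elements are also outside the scope of these proofs.
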